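# An inverse-square law for stochastic gradient descent with Pflug's convergence diagnostic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug's diagnostic declares stochastic gradient descent stationary when the running sum of inner products of successive gradients turns negative. Chee and Toulis proposed halving the learning rate at each such alarm. Later work showed that at small learning rates the alarms are dominated by noise, and proposed other diagnostics. We keep the diagnostic and ask how the learning rate should respond to it. If the rate after $k$ alarms has order $k^{-2}$, the last iterate is $\sqrt n$-consistent on smooth strongly convex problems, with no condition linking the rate to the strong convexity constant. No deterministic schedule has this property, and no other order of monotone decay in $k$ has it. The limit law is a normal mixture governed by Brownian local time. We determine exactly which of its moments are finite, and find that the exponent describing the slowdown of a mistuned $1/n$ schedule reappears as a tail index.

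## 1 Introduction

Let $z=(x,y)$ be a data point and let $\ell(\theta;z)$ be a loss, such as $(y-x^\top\theta)^2/2$. The goal is to estimate
$$\theta_\star=\arg\min_{\theta\in\mathbb R^p}f(\theta),\qquad f(\theta)=\mathbb E\,\ell(\theta;z),\tag{1}$$
from iid data $z_1,z_2,\dots$. This includes sampling with replacement from a finite data set. Starting from a fixed $\theta_0$, stochastic gradient descent (SGD) computes
$$\theta_n=\theta_{n-1}-\alpha_ng_n,\qquad g_n=\nabla\ell(\theta_{n-1};z_n).\tag{2}$$
We call $\theta_n$ *$\sqrt n$-consistent* if $\sqrt n(\theta_n-\theta_\star)$ is bounded in probability. This is the best order possible in regular models.

The classical learning rate $\alpha_n=\kappa/n$ achieves this order when $2\kappa\lambda>1$ for every eigenvalue $\lambda$ of the Hessian at $\theta_\star$ (Chung, 1954; Fabian, 1968). In a direction with $2\kappa\lambda<1$, the squared error typically decays only as $n^{-2\kappa\lambda}$ (Nemirovski et al., 2009). The smallest eigenvalue is rarely known.

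Chee and Toulis (2018) instead hold the rate constant until a convergence diagnostic raises an alarm, and then halve it. Halving is natural if each alarm means that SGD has become stationary. The alarms of their diagnostic are now known to be unreliable. We ask whether some other response to the same alarms gives the optimal rate.

### 1.1 Related work and contributions

The diagnostic goes back to Pflug (1983, 1990). Chee and Toulis (2018) studied the region where its statistic has negative drift, and left the analysis of their restarted procedure open.

The closest later work is Pesme et al. (2020). They show that geometric decay with an oracle diagnostic gives squared error $O(1/n)$. They also prove a negative result for Pflug's statistic under quadratic loss and symmetric additive noise. Suppose a stationary run has its rate reduced by a fixed factor to $\gamma$. After $O(\gamma^{-a})$ iterations, $a<2$, the statistic is nonpositive with probability tending to $1/2$ as $\gamma\to0$. Other diagnostics are proposed in that paper and by Lang et al. (2019), Sordello et al. (2019) and Li and Xie (2024). To our knowledge, no procedure driven by Pflug's alarms was known to attain the optimal rate.

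Letting the rate be a power of a counter is an idea of Kesten (1958), who counts individual negative inner products. That counter grows linearly. The resulting rate is asymptotically deterministic, and the $\sqrt n$ limit theorems retain the eigenvalue condition (Delyon and Juditsky, 1993; Cruz, 2011).

The eigenvalue condition can be avoided by estimating the curvature (Venter, 1967; Lai and Robbins, 1979) or by averaging the iterates (Polyak and Juditsky, 1992). Those methods are asymptotically efficient, and ours is not. Our subject is what the diagnostic achieves by itself. Finally, heavy-tailed limits for SGD are known under noise of infinite variance (see Blanchet et al., 2026). The heavy tails found here occur even with normal noise.

#### 1.1.1 Overview of results and contributions

Section 2 shows that deterministic rates cannot be $\sqrt n$-consistent for all curvatures (Theorem 1), whereas the diagnostic with rates of order $k^{-2}$ is (Theorem 2). Section 3 gives the limit distribution (Theorem 3) and its exact moment threshold (Theorem 4). Section 4 proves that the order $k^{-2}$ is necessary (Theorem 5). All proofs are in the appendices.

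## 2 Learning rates from a convergence diagnostic

We first record what is impossible without looking at the data. Consider the normal location model with curvature $\lambda\in(0,1]$:
$$\ell(\theta;y)=\lambda(y-\theta)^2/2,\qquad y\sim\mathcal N(\theta_\star,1).\tag{3}$$

**Theorem 1.** *In model (3), let $\theta_0=\theta_\star+1$. Let the rates $\alpha_n\in[0,1/2]$ be deterministic or random, independent of the data, and the same for all $\lambda$. If $\mathbb E(\theta_n-\theta_\star)^2=O(1/n)$ for $\lambda=1$, then there is $C$ such that*
$$\mathbb E(\theta_n-\theta_\star)^2\ge(n+1)^{-C\lambda}\qquad\text{for all }n\text{ and }\lambda.$$
*In particular, no deterministic sequence of rates is $\sqrt n$-consistent for every $\lambda$.*

*Remarks.* This is an elementary extension of the familiar example with rate $\kappa/n$, and we include it as a benchmark. For random rates it constrains only the mean squared error. It leaves open the possibility of an error of order $n^{-1/2}$ in probability.

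### 2.1 Inverse-square rule

Algorithm 1 runs the diagnostic of Chee and Toulis (2018, Algorithm 1) until it raises an alarm. It then restarts the diagnostic from the current iterate, with the next rate in a prescribed sequence. Taking $\gamma_k\propto2^{-k}$ gives their procedure $\mathtt{SGD}^{1/2}$, apart from the single inner product that straddles each alarm.

> **Algorithm 1.** SGD with the restarted Pflug diagnostic.
>
> **Input:** $\theta_0$, data $z_1,z_2,\dots$, rates $\gamma_1,\gamma_2,\dots$, integer burn-in $b\ge1$.
>
> Set $k\gets1$, $\tau\gets0$, $S\gets0$. For $n=1,2,\dots$:
>
> 1. Set $g_n\gets\nabla\ell(\theta_{n-1};z_n)$ and $\theta_n\gets\theta_{n-1}-\gamma_kg_n$.
> 2. If $n>\tau+1$, set $S\gets S+g_n^\top g_{n-1}$.
> 3. If $n>\tau+b$ and $S<0$, raise an alarm: $k\gets k+1$, $\tau\gets n$, $S\gets0$.

Let $\tau_k$ be the time of the $k$th alarm, with $\tau_0=0$. The iterations $\tau_{k-1}<n\le\tau_k$ form *round* $k$. We write $K_n$ for the round containing iteration $n$, so that $\alpha_n=\gamma_{K_n}$.

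**Assumption 1.**

- (a) Almost surely, $\ell(\cdot\,;z)$ is convex with $L$-Lipschitz gradient.
- (b) The function $f$ is $\mu$-strongly convex, $\mu>0$, and $\nabla f=\mathbb E\nabla\ell$. For a symmetric matrix $H$ and a constant $C$, $\|\nabla f(\theta)-H(\theta-\theta_\star)\|\le C\|\theta-\theta_\star\|^2$.
- (c) The noise $\xi_n=\nabla\ell(\theta_\star;z_n)$ has finite moments of all orders and covariance $\Sigma\ne0$.
- (d) The rates satisfy $1/(2L)\ge\gamma_1\ge\gamma_2\ge\dots>0$.

With bounded features, examples include the normal linear model with nonsingular design and logistic regression with a ridge penalty.

**Theorem 2.** *Suppose that Assumption 1 holds and*
$$0<\liminf_{k\to\infty}k^2\gamma_k\le\limsup_{k\to\infty}k^2\gamma_k<\infty.\tag{4}$$
*Then, for every $\theta_0$ and $b$, the iterates of Algorithm 1 converge to $\theta_\star$ almost surely and are $\sqrt n$-consistent. Moreover, $K_n/\sqrt n$ and $\sqrt n/K_n$ are bounded in probability.*

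*Remarks.* The rule $\gamma_k=\gamma/k^2$ therefore works for every $\gamma\le1/(2L)$, however small $\gamma\mu$ is. The heuristic explanation has two parts.

Near $\theta_\star$ the statistic behaves like a centered random walk, and the alarms are its descending ladder times (Feller, 1971, Chapter XII). There are about $\sqrt n$ of these in $n$ steps. Thus $\alpha_n$ has order $1/n$, which is the right size for controlling the noise.

The speed at which earlier errors are forgotten depends instead on $\sum_{j\le n}\alpha_j$. Round $k$ lasts longer than $t$ steps with probability of order $t^{-1/2}$. Among rounds $k$ to $2k$, the chance that some round adds more than $x$ to this sum is therefore of order $x^{-1/2}$. Such contributions have infinite mean in the limit, so the sum outgrows every multiple of $\log n$. A deterministic sequence of order $1/n$ cannot do this.

## 3 Limit distribution

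Let $M_n=\sum_{j=1}^{n-1}\xi_{j+1}^\top\xi_j$ be the statistic with all gradients evaluated at $\theta_\star$. Define its alarm time and mean overshoot by
$$T^\circ=\min\{n>b:M_n<0\},\qquad m=-\mathbb E M_{T^\circ}.$$
We prove below that $0<m<\infty$. For the limit law we exclude ties:
$$\mathbb P(M_n=0)=0\qquad\text{for all }n>b.\tag{5}$$
This holds, for example, when $\xi_1$ has a density. Let $B$ be a standard Brownian motion and $\mathcal L_t=\max_{u\le t}B_u$. By Lévy's theorem, $\mathcal L$ has the law of Brownian local time at zero.

**Theorem 3.** *Suppose that Assumption 1 and (5) hold, and that $k^2\gamma_k\to\gamma\in(0,\infty)$. Put*
$$\kappa=\frac{\gamma m^2}{\operatorname{tr}(\Sigma^2)},\qquad a_t=\frac{\kappa}{\mathcal L_t^2},\qquad V=\int_0^1a_t^2\,e^{-H\int_t^1a_udu}\,\Sigma\,e^{-H\int_t^1a_udu}\,dt.\tag{6}$$
*Then $V$ is almost surely finite and*
$$\sqrt n(\theta_n-\theta_\star)\Rightarrow Z,\qquad\text{where }Z\mid B\sim\mathcal N(0,V).$$
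*Let $V_0=0$ and $V_n=(I-\alpha_nH)V_{n-1}(I-\alpha_nH)+\alpha_n^2\Sigma$. If $\Sigma$ is nonsingular, then $V_n^{-1/2}(\theta_n-\theta_\star)\Rightarrow\mathcal N(0,I)$.*

*Remarks.* The process $a_t$ is the limit of $n\alpha_{\lceil nt\rceil}$. The procedure thus acts like the classical schedule $\kappa/t$, with time replaced by squared local time. The alarms and the iterates use the same data, but in the limit the alarms are independent of the noise that moves the iterates. This is why the usual covariance recursion, evaluated at the realized rates, gives the correct normalization.

### 3.1 Tails of the limit

The eigenvalue condition no longer affects the rate of convergence. The next theorem shows that it affects the tails.

**Theorem 4.** *Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda$ and $v^\top\Sigma v>0$. For $r>0$, the limit in Theorem 3 satisfies*
$$\mathbb E|v^\top Z|^r<\infty\quad\text{if and only if}\quad r<\min(1,2\kappa\lambda).$$

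*Remarks.* In model (3), the deterministic rate $\kappa/n$ gives mean squared error of order $n^{-\min(1,2\kappa\lambda)}$ when $2\kappa\lambda\ne1$. The same number is now the moment threshold of the limit. The bound $r<1$ comes from runs with unusually few alarms, in which the rate is still large. The bound $r<2\kappa\lambda$ comes from long sequences of short rounds, during which the iterate barely moves.

The limit always has infinite variance, so $n\,\mathbb E\|\theta_n-\theta_\star\|^2\to\infty$ in the setting of Theorem 3. Hence Theorem 2 cannot be strengthened to a mean square bound. Its constants also depend on the problem, and we claim no uniformity as $\mu\to0$.

## 4 Other decay rules

Condition (4) is needed even in the simplest model.

**Theorem 5.** *Run Algorithm 1 on model (3) with $\lambda=1$, $\theta_0=0$, and any rates $1/2\ge\gamma_1\ge\gamma_2\ge\dots>0$.*

1. *If $\limsup k^2\gamma_k=\infty$, then $\theta_n$ is not $\sqrt n$-consistent for any $\theta_\star$.*
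2. *If $\liminf k^2\gamma_k=0$, then the set of $\theta_\star$ at which $\theta_n$ is $\sqrt n$-consistent has Lebesgue measure zero.*

*Remarks.* After scaling the loss so that $L=1$, Theorems 2 and 5 give a complete characterization. A nonincreasing sequence with $\gamma_1\le1/2$ makes Algorithm 1 $\sqrt n$-consistent on every problem satisfying Assumption 1 if and only if (4) holds. In particular, halving decays too quickly and the Kesten-type choice $\gamma/k$ decays too slowly. No fixed burn-in repairs either.

## 5 Conclusion

Pflug's alarms are unreliable as a test of stationarity, but their number is a useful random clock. Inverse-square decay in this clock gives $\sqrt n$-consistency without knowledge of the curvature, and it is the only monotone decay that does. The cost is a heavy-tailed limit.

Our results are asymptotic and concern explicit updates. It would be useful to extend them to implicit updates and unbounded features, and to obtain finite-sample quantile bounds. Confidence regions based on Theorem 3 would also require an analysis of $V_n$ with estimated $H$ and $\Sigma$.

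## A Analysis of the alarms

Assumption 1 holds throughout this appendix. Let $\mathcal F_n=\sigma(z_1,\dots,z_n)$, and note that $K_n$ and $\alpha_n$ are $\mathcal F_{n-1}$-measurable. Put
$$e_n=\theta_n-\theta_\star,\quad h_n=\nabla f(\theta_n),\quad A_n=\sum_{j=1}^n\alpha_j,\quad Q_n=1+\sum_{j=1}^n(\alpha_j+\|e_{j-1}\|^2).$$
Positive constants $c,C$ may change from line to line. We write $X_n\preceq Y_n$ if, almost surely, $\sup_nX_n/(n^\epsilon Y_n)<\infty$ for every $\epsilon>0$. We use three standard facts.

**(F1)** A square-integrable martingale $N$ satisfies $\max_{j\le n}|N_j|=O((1+\langle N\rangle_n)^{1/2+\epsilon})$ almost surely, for every $\epsilon>0$.

**(F2)** Suppose $X_n\ge0$ is adapted and $\mathbb E(X_n\mid\mathcal F_{n-1})\le X_{n-1}+\beta_n$, with $\beta_n\ge0$ predictable and almost surely summable. Then $X_n$ converges almost surely to a finite limit (Robbins and Siegmund, 1971).

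**(F3)** Let $s^2=\operatorname{tr}(\Sigma^2)$. As processes on $[0,1]$,
$$n^{-1/2}\Big(\sum_{j\le nt}\xi_j,\ M_{\lfloor nt\rfloor}\Big)\Rightarrow(\Sigma^{1/2}B'_t,\ -sB_t),$$
where $B'$ and $B$ are independent standard Brownian motions. This is the martingale functional central limit theorem (Ethier and Kurtz, 1986, Chapter 7) for the stationary ergodic differences $(\xi_j,\xi_j^\top\xi_{j-1})$. Their cross-covariance is $\Sigma\,\mathbb E\xi_{j-1}=0$.

The first lemma is a higher-moment form of the usual one-step bound (Moulines and Bach, 2011).

**Lemma 1.** *For every integer $q\ge1$,*
$$\mathbb E(\|e_n\|^{2q}\mid\mathcal F_{n-1})\le(1-\mu\alpha_n/2)\|e_{n-1}\|^{2q}+C_q\alpha_n^{q+1}.\tag{7}$$
*Consequently $\max_{j\le n}(\|e_j\|+\|g_j\|+\|\xi_j\|)\preceq1$.*

*Proof.* Condition on $\mathcal F_{n-1}$. Write $e=e_{n-1}$, $\alpha=\alpha_n$, and $e_n=u-\alpha\xi_n$ with $u=e-\alpha(g_n-\xi_n)$. Co-coercivity gives $\|u\|^2\le\|e\|^2-\alpha e^\top(g_n-\xi_n)\le\|e\|^2$. Hence $\mathbb E\|u\|^{2q}\le(1-\mu\alpha)\|e\|^{2q}$.

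Expand $\psi=\|\cdot\|^{2q}$ to second order around $u$. For the linear term, use $\mathbb E\xi_n=0$ and $\|\nabla\psi(u)-\nabla\psi(e)\|\le C\alpha\|e\|^{2q-1}$. This gives
$$\mathbb E\|e_n\|^{2q}\le(1-\mu\alpha)\|e\|^{2q}+C\alpha^2(\|e\|^{2q-1}+\|e\|^{2q-2})+C\alpha^{2q},$$
and Young's inequality yields (7).

Unconditionally, $\mathbb E\|e_n\|^{2q}=O(n)$ for every $q$. The last claim follows from Borel–Cantelli and $\|g_j\|\le\|\xi_j\|+L\|e_{j-1}\|$. ∎

Let $\chi_j=0$ if $j$ is an alarm time, and $\chi_j=1$ otherwise. Define
$$R_n=\sum_{j=1}^{n-1}\chi_jg_{j+1}^\top g_j=N_n+D_n,\qquad D_n=\sum_{j=1}^{n-1}\chi_jh_j^\top g_j.$$
Then $N$ is a martingale. During round $k$ the statistic equals $R_n-R_{\tau_{k-1}}$, and its overshoot at the alarm is $O_k=R_{\tau_{k-1}}-R_{\tau_k}>0$.

In the first $b+1$ iterations of a round, the statistic has at most $b$ terms. At any later iteration, its previous value is nonnegative. It is therefore always at least $-b\max\|g_j\|^2$, with the maximum taken over the round so far. By Lemma 1,
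$$\max_{k<K_n}O_k\preceq1,\qquad\max_{j\le n}\Big|\min_{i\le j}R_i+\sum_{k<K_j}O_k\Big|\preceq1,\qquad-\min_{j\le n}R_j\preceq K_n.\tag{8}$$

**Lemma 2.** *The following bounds hold:*
$$\max_{j\le n}|N_j-M_j|\preceq(K_n+Q_n)^{1/2},\qquad\max_{j\le n}|D_j|\preceq Q_n+(K_nQ_n)^{1/2},\tag{9}$$
$$D_n\le\frac L2\sum_{k\le K_n}\frac{\|e_{\tau_{k-1}}\|^2}{\gamma_k}-\frac{\mu\alpha_n}2\sum_{j<n}\chi_j\|g_j\|^2,\tag{10}$$
$$n\alpha_n\preceq\sqrt n+K_n/\alpha_n.\tag{11}$$
*In particular, every $\tau_k$ is almost surely finite.*

*Proof.* We have $\|g_{j+1}-h_j-\xi_{j+1}\|\le2L\|e_j\|$ and $\|g_j-\xi_j\|\le L\|e_{j-1}\|$. So the increment of $N-M$ at time $j+1$ has conditional variance at most
$$C\big(\|e_j\|^2\|g_j\|^2+\|e_{j-1}\|^2+(1-\chi_j)\|\xi_j\|^2\big).$$
Lemma 1 and (F1) give the first bound in (9). For the second, write
$$\chi_jh_j^\top g_j=h_{j-1}^\top(g_j-h_{j-1})+\|h_{j-1}\|^2+(h_j-h_{j-1})^\top g_j-(1-\chi_j)h_j^\top g_j.$$
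The first terms form a martingale with predictable variation $\preceq Q_n$. The second and third are bounded in absolute value by $L^2\|e_{j-1}\|^2$ and $L\alpha_j\|g_j\|^2$. The fourth is nonzero for fewer than $K_n$ indices $j<n$, so Cauchy–Schwarz applies.

Strong convexity gives
$$h_j^\top g_j\le\frac{f(\theta_{j-1})-f(\theta_j)}{\alpha_j}-\frac{\mu\alpha_j}2\|g_j\|^2.$$
Telescoping within each round and using $f(\theta)-f(\theta_\star)\le L\|\theta-\theta_\star\|^2/2$ proves (10).

For every $\theta$,
$$(\mathbb E\|\nabla\ell(\theta;z)\|^2)^{1/2}\ge\max\big\{\mu\|\theta-\theta_\star\|,\ (\operatorname{tr}\Sigma)^{1/2}-L\|\theta-\theta_\star\|\big\}\ge c.\tag{12}$$
By (F1) and Lemma 1, $\sum_{j<n}\|g_j\|^2\ge cn$ eventually. The terms at alarm times contribute $\preceq K_n$ to this sum. Also $-D_n=N_n-R_n\preceq\sqrt n+K_n$, by (F1) and (8). Substituting in (10) proves (11).

If a round never ended, $K_n$ and $\alpha_n$ would eventually be constant, contradicting (11). ∎

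The next lemma counts the alarms. It does not assume (4).

**Lemma 3.** *We have $0<m<\infty$. If $Q_n=O_P(n^{2/5})$, then $K_n/\sqrt n$ and $\sqrt n/K_n$ are $O_P(1)$. If (5) also holds, then*
$$\max_{j\le n}\Big|mK_j+\min_{i\le j}M_i\Big|=o_P(\sqrt n).\tag{13}$$

*Proof. Step 1: the statistic at $\theta_\star$.* Let
$$\bar T=\min\{n>b:M_n<-1\},\qquad Y=\max_{j\le\bar T}(1+\|\xi_j\|^2).$$
For a large integer $t$, let $\nu$ be the first $n>b$ with $M_n\notin[-1,t^{1/4}]$. Divide $(b,t]$ into blocks of length $\lceil\sqrt t\rceil$, discarding any remainder. The changes of $M$ between the first and last indices of the blocks are independent. By (F3), each exceeds $1+t^{1/4}$ in absolute value with probability at least $c$. Hence $\mathbb P(\nu>t)\le e^{-c\sqrt t}$.

Optional stopping and Assumption 1(c) give
$$\mathbb EM_{\nu\wedge t}^+=\mathbb EM_{\nu\wedge t}^-\le1+b\,\mathbb E\max_{j\le t}\|\xi_j\|^2\le Ct^{1/20}.$$
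So the probability of exiting upward by time $t$ is at most $Ct^{-1/5}$, and $\mathbb P(\bar T>t)\le Ct^{-1/5}$. It follows that
$$\mathbb EY^2\le\sum_{i\ge0}\Big(\mathbb E\max_{j\le2^{i+1}}(1+\|\xi_j\|^2)^4\Big)^{1/2}\,\mathbb P(\bar T\ge2^i)^{1/2}<\infty,$$
because the first factor is $O(2^{\epsilon i})$ for every $\epsilon>0$. The overshoot $O^\circ=-M_{T^\circ}$ lies in $(0,bY]$, so $0<m<\infty$.

*Step 2: a law of large numbers.* Define $M^{(k)},T_k^\circ,O_k^\circ,\bar T_k,Y_k$ in the same way from $(\xi_{\tau_{k-1}+j})_{j\ge1}$. This sequence is independent of $\mathcal F_{\tau_{k-1}}$ and has the law of $(\xi_j)$.

Let $F\ge0$ be integrable and determined by $\xi_1,\dots,\xi_{\bar T}$, and let $F_k$ be its copy for round $k$. Since $\tau_{k-1+t}\ge\tau_{k-1}+t$, the variables $F_k1\{\bar T_k\le t\}$ are iid along each residue class modulo $t$. Letting $t\to\infty$ shows that $k^{-1}\sum_{i\le k}F_i\to\mathbb EF$ in $L^1$. The partial sums are monotone, so
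$$\max_{k\le l}\Big|\sum_{i\le k}F_i-k\,\mathbb EF\Big|=o_P(l).\tag{14}$$

*Step 3: comparison with the actual rounds.* Fix $\omega>0$. Put $J=\min(K_n-1,\lfloor\omega\sqrt n\rfloor)$ and $\delta=1/100$. Call round $k\le J$ *bad* if $\bar T_k>n^\delta$, or if $\|e_{j-1}\|>n^{-3\delta}$ for some iteration $j$ of the round. The number of bad rounds is at most
$$O_P(n^{1/2-\delta/5})+n^{6\delta}Q_n=O_P(n^{1/2-\delta/5}).$$
Their total contribution to $\sum O_k$ is $o_P(\sqrt n)$ by (8). The same is true of $\sum Y_k$ and $\sum O_k^\circ$, by Cauchy–Schwarz and $\mathbb EY^2<\infty$.

Let $T_k=\tau_k-\tau_{k-1}$. By Lemma 1, with probability tending to one, the following holds in all good rounds: during the first $\min(T_k,n^\delta)$ iterations, the statistic is within $n^{-\delta}$ of $M^{(k)}$. On this event, good rounds satisfy $T_k\le\bar T_k$, and hence $O_k\le CY_k$.

Since $M_{b+1}$ is centered and nondegenerate, there is $c_0>0$ with $\mathbb P(M_{b+1}<-2c_0)>0$. For large $n$, a good round with $M^{(k)}_{b+1}<-2c_0$ has $O_k\ge c_0$. Thus (14) gives
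$$cJ-o_P(\sqrt n)\le\sum_{k\le J}O_k\le CJ+o_P(\sqrt n),\tag{15}$$
with $c,C$ independent of $\omega$.

If a good round has $|M_j^{(k)}|>n^{-\delta}$ for all $b<j\le T_k^\circ$, then $T_k=T_k^\circ$ and $|O_k-O_k^\circ|\le n^{-\delta}$. In the other good rounds, $|O_k-O_k^\circ|\le CY_k$. Under (5), dominated convergence gives $\mathbb E[Y;\min_{b<j\le T^\circ}|M_j|\le n^{-\delta}]\to0$. Therefore, under (5),
$$\sum_{k\le J}|O_k-O_k^\circ|=o_P(\sqrt n).\tag{16}$$

*Step 4: counting.* Apply (9) at time $\tau_J\le n$, where the round index is at most $\omega\sqrt n$. This gives $|R_{\tau_J}-M_{\tau_J}|=O_P(n^{9/20+\epsilon})$. Since $\sum_{k\le J}O_k=-R_{\tau_J}$, (15) implies
$$cJ\le\max_{j\le n}|M_j|+o_P(\sqrt n).$$
By Doob's inequality, $\limsup_n\mathbb P(J=\lfloor\omega\sqrt n\rfloor)\le C/\omega^2$. Hence $K_n=O_P(\sqrt n)$, and we may take $J=K_n-1$ in (15) and (16).

Now (8) and (9) give, uniformly in $j\le n$,
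$$\sum_{k<K_j}O_k=-\min_{i\le j}M_i+o_P(\sqrt n).$$
By (F3), $-\min_{i\le n}M_i/\sqrt n\Rightarrow s\mathcal L_1>0$. The upper bound in (15) then shows that $\sqrt n/K_n=O_P(1)$. Finally, (16) and (14) with $F=O^\circ$ give (13). ∎

The next lemma removes the eigenvalue condition. It says that earlier errors are forgotten faster than any power of the number of alarms.

**Lemma 4.** *Assume (4). Then $\alpha_n\preceq n^{-2/5}$. For every $\Lambda>0$, the variables*
$$G_n=\max_{1\le j\le n}(K_n/K_j)^\Lambda e^{-\mu(A_n-A_j)/2}$$
*satisfy $G_n\preceq1$. If $K_n/\sqrt n$ and $\sqrt n/K_n$ are $O_P(1)$, then $G_n=O_P(1)$.*

*Proof.* By (11), $n\preceq K_n^2\sqrt n+K_n^5$, so $\alpha_n\preceq n^{-2/5}$. Hence $\sum\alpha_n^3<\infty$. Equation (7) with $q=2$ and (F2) give $\sup_n\|e_n\|<\infty$ almost surely. It therefore suffices to work on $\{\sup_n\|e_n\|\le\rho\}$ for each fixed $\rho$. Constants below may depend on $\rho$.

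*Step 1: one round.* Consider a round with rate $\gamma$ that starts within distance $\rho$ of $\theta_\star$, and number its iterations from 1. Let $S_n$ be its statistic and $T$ its length. Let $\zeta$ be the first $n\le T$ with $\|e_n\|>\rho+1$, with $\zeta=\infty$ if there is none.

For an integer $t\ge1$, put $\mathcal B=\{T\le t\wedge\zeta\}$. Define $T'=T$ on $\mathcal B$ and $T'=t$ otherwise. We claim that, for all sufficiently small $\gamma$ and all $t$,
$$\mathbb ET'\ge c\min(\sqrt t,1/\gamma).\tag{17}$$

Let $\eta=\sup_{\|\theta-\theta_\star\|\le\rho+1}\mathbb E\|\nabla\ell(\theta;z)\|^2$ and
$$\tilde S_n=S_n+\min(h_{n-1}^\top g_n,\eta).$$
For $n<T\wedge\zeta$, the inequality $\min(x,\eta)\ge x-x^2/(4\eta)$ shows that $\min(h_n^\top g_{n+1},\eta)$ has nonnegative conditional mean. Therefore
$$\mathbb E(\tilde S_{n+1}-\tilde S_n\mid\mathcal F_n)\ge(h_n-h_{n-1})^\top g_n\ge-L\gamma\|g_n\|^2.\tag{18}$$

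We first make $\tilde S$ large with probability bounded below. By (12) and the bounded fourth moments, $\nabla\ell(\theta_0;z)$ lies in a fixed shell $c_1\le\|\cdot\|\le C_1$ with probability at least $c$. Cover this shell by finitely many balls of radius $c_1/8$ centered in it. One of them, with center $v$, has probability at least $c$.

Let $\mathcal G$ be the event that $\nabla\ell(\theta_0;z_j)$ lies in this ball for all $j\le n_0$. For fixed $n_0$ and small $\gamma$, on $\mathcal G$ we have $\zeta>n_0$ and $\|g_j-v\|\le\|v\|/4$ for $j\le n_0$. Each inner product in the statistic is then at least $c_1^2/4$. Choosing the constant $n_0$ large gives, on $\mathcal G$,
$$n_0<T\wedge\zeta,\qquad\tilde S_{n_0}\ge\eta+1,\qquad\|g_{n_0}\|\le2C_1.$$
Also $\mathbb P(\mathcal G)\ge c^{n_0}$.

The claim is trivial for $t\le n_0$. For $t>n_0$, take all expectations in the rest of this step conditionally on $\mathcal G$. Put $\nu=T\wedge\zeta\wedge t$ and $\bar t=\mathbb ET'\ge\mathbb E\nu$, and let
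$$X=\sum_{n=n_0}^{\nu-1}\big(\tilde S_{n+1}-\mathbb E(\tilde S_{n+1}\mid\mathcal F_n)\big).$$
The event $\{\nu\ge n\}$ belongs to $\mathcal F_{n-1}$ and implies $\|e_{n-1}\|\le\rho+1$. Hence $\mathbb E\sum_{n=n_0}^{\nu-1}\|g_n\|^2\le C\bar t$. The terms of $X$ have conditional variance at most $C(1+\|g_n\|^2)$, so $\mathbb EX=0$ and $\mathbb EX^2\le C\bar t$.

On $\mathcal B$ we have $\tilde S_\nu\le\eta$, and (18) gives $X\le-1+L\gamma\sum_{n=n_0}^{\nu-1}\|g_n\|^2$. Since $\mathbb P(\mathcal B^c)\le\bar t/t$, Cauchy–Schwarz yields
$$1-\bar t/t\le\mathbb P(\mathcal B)\le C\gamma\bar t+\mathbb E[X;\mathcal B^c]\le C\gamma\bar t+C\bar t/\sqrt t.$$
This proves (17).

*Step 2: many rounds.* Fix $x\ge1$ and apply Step 1 to round $k$ with $t_k=\lfloor x/\gamma_k\rfloor$. If the round starts outside the ball of radius $\rho$, set $T'_k=t_k$. The variables $d_k=\gamma_kT'_k\in[0,x]$ are $\mathcal F_{\tau_k}$-measurable. For all $k\ge k_0(x)$,
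$$\mathbb E(d_k\mid\mathcal F_{\tau_{k-1}})\ge2c_2\sqrt x/k,$$
where $c_2>0$ does not depend on $x$. Using $e^{-u}\le1-u/2$ on $[0,1]$, we obtain
$$\mathbb E\exp\Big(-\frac1x\sum_{l=i+1}^kd_l\Big)\le C_x(i/k)^{c_2/\sqrt x},\qquad1\le i\le k.$$

Put $\Lambda'=2\Lambda/\mu$, and choose $x$ so large that $c_2/\sqrt x>\Lambda'/x$. Define
$$\Gamma_k=\max_{1\le i\le k}\Big\{\Lambda'\log(k/i)-\sum_{l=i+1}^kd_l\Big\}.$$
Grouping the indices into ranges $k2^{-r-1}<i\le k2^{-r}$ gives
$$\sup_k\mathbb Ee^{\Gamma_k/x}\le C_x\sum_{r\ge0}2^{(r+1)\Lambda'/x-rc_2/\sqrt x}<\infty.$$
Moreover, $\Gamma_{k'}\le\Gamma_k+\Lambda'\log(k'/k)$ for $k'\ge k$. Borel–Cantelli along powers of two therefore gives $\Gamma_k=o(\log k)$ almost surely. The same two bounds give $\Gamma_{K_n-1}=O_P(1)$ when $K_n/\sqrt n$ and $\sqrt n/K_n$ are $O_P(1)$.

On $\{\sup_n\|e_n\|\le\rho\}$ we have $d_k\le A_{\tau_k}-A_{\tau_{k-1}}$. Hence $G_n\le2^\Lambda\exp(\mu\Gamma_{K_n-1}/2)$ once $K_n\ge2$, and both claims follow. ∎

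**Lemma 5.** *Assume (4). Then $\|e_n\|^2\preceq\alpha_n$ and $Q_n=O_P(n^{2/5})$.*

*Proof.* Fix $q\ge3$. Define predictable weights by $u_1=\alpha_1^{q-2}$ and
$$u_n=\max\{\alpha_n^{q-2},(1-\mu\alpha_n/2)u_{n-1}\}.$$
By (7),
$$\mathbb E(\|e_n\|^{2q}/u_n\mid\mathcal F_{n-1})\le\|e_{n-1}\|^{2q}/u_{n-1}+C_q\alpha_n^3.$$
So (F2) gives $\|e_n\|^{2q}=O(u_n)$ almost surely. Lemma 4 with $\Lambda=2q-4$ gives
$$u_n\le\max_{j\le n}\alpha_j^{q-2}e^{-\mu(A_n-A_j)/2}\le C\alpha_n^{q-2}G_n\preceq\alpha_n^{q-2}.$$
Since $\alpha_n\ge cn^{-2}$ and $q$ is arbitrary, $\|e_n\|^2\preceq\alpha_n$.

By (4), successive rates have bounded ratios. Thus $Q_n\preceq1+A_n\preceq n^{3/5}$, and (10) gives $\max_{j\le n}D_j\preceq K_n$. Writing $-M_j=-R_j+D_j+(N_j-M_j)$ and using (8) and (9), we find
$$-\min_{j\le n}M_j\preceq K_n+n^{3/10}.$$
By (F3), $\mathbb P(K_n\ge n^{1/2-\epsilon})\to1$ for every $\epsilon>0$. Hence $\alpha_n=O_P(n^{-1+\epsilon})$ for every $\epsilon>0$. Monotonicity now gives
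$$A_n\le n^{1/3}\alpha_1+n^{2/3}\alpha_{\lceil n^{1/3}\rceil}+n\alpha_{\lceil n^{2/3}\rceil}=O_P(n^{1/3+\epsilon}),$$
which proves the bound on $Q_n$. ∎

## B Proofs of theorems

### Proof of Theorem 1

Take $\lambda=1$, and let $v_j$ be the mean squared error conditional on the rates. Then $v_0=1$ and $v_j=(1-\alpha_j)^2v_{j-1}+\alpha_j^2\in(0,1]$. Therefore
$$\frac{\alpha_j^2}{v_j}\le-\log\Big(1-\frac{\alpha_j^2}{v_j}\Big)\le\log\frac{v_j}{v_{j-1}}+4\alpha_j.$$
Combine this with $\alpha_j\le\alpha_j^2/(8v_j)+2v_j$ and sum over $j$. We obtain $A_n\le4\sum_{j\le n}v_j$, so $\mathbb EA_n\le C\log(n+1)$.

For general $\lambda$, the conditional squared bias is $\prod_{j\le n}(1-\lambda\alpha_j)^2\ge e^{-4\lambda A_n}$. Jensen's inequality proves the stated bound. For deterministic rates $e_n$ is normal, so $\sqrt n$-consistency is equivalent to $\mathbb Ee_n^2=O(1/n)$. ∎

### Proof of Theorem 2

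Lemmas 4 and 5 give almost sure convergence. Lemmas 3 and 5 give the statement about $K_n$. Consequently $G_n=O_P(1)$, where we take $\Lambda=3$.

Put $W_n=\sum_{j\le n}(g_j-He_{j-1})$. The terms $g_j-h_{j-1}-\xi_j$ are martingale differences of norm at most $2L\|e_{j-1}\|$. By (F1) and Assumption 1(b),
$$\max_{l\le n}\Big\|W_l-\sum_{j\le l}\xi_j\Big\|\preceq Q_n,\tag{19}$$
so the left side is $o_P(\sqrt n)$.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda\in[\mu,L]$. For fixed $n$, define $\pi_j=\prod_{i=j+1}^n(1-\lambda\alpha_i)$ and $w_j=\alpha_j\pi_j$. Solving (2) gives
$$v^\top e_n=\pi_0v^\top e_0-\sum_{j=1}^nw_j\,v^\top(W_j-W_{j-1}).\tag{20}$$

For $j\ge1$ we have $\pi_j\le G_n(K_j/K_n)^3$. The sequence $w_j$ can decrease only just after an alarm. Its decrease after time $\tau_k$ is at most $(\gamma_k-\gamma_{k+1})\pi_{\tau_k}$. Summation by parts and (4) give $\sum_{k<K}(\gamma_k-\gamma_{k+1})k^3\le CK$. Hence, for every $l\le n$,
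$$w_l+\sum_{j<l}|w_{j+1}-w_j|\le2w_l+2\sum_{k<K_l}(\gamma_k-\gamma_{k+1})\pi_{\tau_k}\le\frac{CG_n}{K_n^2}.\tag{21}$$
Another summation by parts gives
$$\Big|\pi_0v^\top e_0-\sum_{j\le l}w_jv^\top(W_j-W_{j-1})\Big|\le\frac{CG_n}{K_n^2}\Big(\|e_0\|+\max_{j\le l}\|W_j\|\Big).\tag{22}$$
For $l=n$, the right side is $O_P(n^{-1})\,O_P(\sqrt n)$. Applying this to an eigenbasis of $H$ completes the proof. ∎

### Proof of Theorem 3

By (F3), (13) and (19),
$$n^{-1/2}(W_{\lceil nt\rceil},K_{\lceil nt\rceil})\Rightarrow(\Sigma^{1/2}B'_t,\ s\mathcal L_t/m),$$
where $K_0=0$. By Skorokhod's representation, we may treat this convergence as almost sure and uniform.

Fix $\delta\in(0,1)$. Since $\mathcal L_\delta>0$, uniformly on $[\delta,1]$ we have
$$n\alpha_{\lceil nt\rceil}\to a_t,\qquad nw_{\lceil nt\rceil}\to w(t)=a_te^{-\lambda\int_t^1a_udu}.$$
On this interval the functions $nw_{\lceil nt\rceil}$ have total variation bounded in $n$, since each is a product of two bounded monotone functions. Summation by parts therefore gives
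$$\sqrt n\sum_{\delta n<j\le n}w_jv^\top(W_j-W_{j-1})\to\int_\delta^1w(t)\,v^\top\Sigma^{1/2}dB'_t,$$
jointly over an eigenbasis of $H$.

By (22) with $l=\lfloor\delta n\rfloor$, the remaining part of (20), multiplied by $\sqrt n$, tends to zero in probability as $n\to\infty$ and then $\delta\to0$. By (21), $n\max_jw_j=O_P(1)$. So $\sup_{[\delta,1]}w$ is tight uniformly in $\delta$, and $w$ is almost surely bounded on $(0,1]$. Thus $V$ is finite and the stochastic integrals converge as $\delta\to0$. Since $B'$ is independent of $B$, the limit is conditionally normal with covariance (6).

In the eigenbasis, each entry of $nV_n$ is an entry of $\Sigma$ times a Riemann sum for a product of two functions $w$. The same truncation gives $nV_n\Rightarrow V$ jointly with $\sqrt n\,e_n$. If $\Sigma$ is nonsingular, so is $V$, and the last assertion follows by continuous mapping. ∎

### Proof of Theorem 4

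Given $B$, the variance of $v^\top Z$ is $(v^\top\Sigma v)U(1)$, where
$$U(t)=\int_0^ta_u^2e^{-2\lambda\int_u^ta}\,du.$$
With $q=r/2$, we must show that $\mathbb EU(1)^q<\infty$ exactly when $q<\min(1/2,\kappa\lambda)$.

*Step 1: change of clock.* The passage times $\sigma_y=\inf\{t:\mathcal L_t>y\}$ form a pure-jump subordinator with $\mathbb Ee^{-\beta\sigma_y}=e^{-y\sqrt{2\beta}}$. Fix $y>0$ and define
$$X_u=\int_{(ye^{-u},y]}x^{-2}\,d\sigma_x,\qquad u\ge0.$$
This process has independent increments. For $u'>u$,
$$\mathbb Ee^{-\beta(X_{u'}-X_u)}=\exp\Big(-\int_{ye^{-u'}}^{ye^{-u}}\frac{\sqrt{2\beta}}x\,dx\Big)=e^{-(u'-u)\sqrt{2\beta}}.$$
Its increments are therefore stationary, and its law does not depend on $y$.

The integral of $a$ from $\sigma_{ye^{-u}}$ to $\sigma_y$ equals $\kappa X_u$, which tends to infinity with $u$. Consequently $2\lambda a_ue^{-2\lambda\int_u^ta}\,du$ is a probability measure on $(0,t)$, and $2\lambda U(t)$ is the mean of $a$ under it. Since $a$ is nonincreasing and $U'=a^2-2\lambda aU$, we get
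$$U(t)\ge a_t/(2\lambda),\qquad-2\lambda a_tU(t)\le U'(t)\le0.\tag{23}$$

For $t=\sigma_y$ and almost every $u$, this measure assigns mass $e^{-2\kappa\lambda X_u}$ to the set $\{a>\kappa y^{-2}e^{2u}\}$. Integrating these masses gives
$$U(\sigma_y)=\frac{\kappa}{2\lambda y^2}(1+2\mathcal I),\qquad\mathcal I=\int_0^\infty e^{2u-2\kappa\lambda X_u}\,du.\tag{24}$$

*Step 2: moments of $\mathcal I$.* We use the standard recursion for exponential functionals (see Bertoin and Yor, 2005). Splitting the integral at 1 gives $\mathcal I=\mathcal I_0+\Xi\,\mathcal I'$. Here $0<\mathcal I_0\le e^2$, $\Xi=e^{2-2\kappa\lambda X_1}$, and $\mathcal I'$ is a copy of $\mathcal I$ independent of $(\mathcal I_0,\Xi)$. We have
$$\mathbb E\,\Xi^q=\exp\big(2q-2\sqrt{\kappa\lambda q}\big),$$
which is less than 1 exactly when $q<\kappa\lambda$.

Let $q<1$. If $q<\kappa\lambda$, subadditivity gives $\mathbb E\mathcal I^q\le e^{2q}\sum_{i\ge0}(\mathbb E\,\Xi^q)^i<\infty$. If $q\ge\kappa\lambda$, finiteness would imply $\mathbb E\mathcal I^q>\mathbb E\,\Xi^q\,\mathbb E\mathcal I^q\ge\mathbb E\mathcal I^q$, which is impossible.

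*Step 3: return to time 1.* The Harris–FKG inequality states that bounded increasing functions of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Chapter 20). We apply it, after truncation, to the jumps of $\sigma$. By (24), $U(\sigma_y)$ is a decreasing function of these jumps, while every passage time is an increasing function.

Suppose $q<\min(1/2,\kappa\lambda)$. Since $\mathcal L_1$ is distributed as the absolute value of a standard normal,
$$\mathbb E[U(\sigma_y)^q;\sigma_{2y}>1]\le\mathbb EU(\sigma_y)^q\;\mathbb P(\mathcal L_1\le2y)\le Cy^{1-2q}.$$
By (23), $U(1)\le U(\sigma_y)$ on $\{\sigma_y\le1\}$. Summing over the events $\{\sigma_y\le1<\sigma_{2y}\}$ with $y=2^{-i}$ gives
$$\mathbb EU(1)^q\le\mathbb EU(\sigma_1)^q+C\sum_{i\ge1}2^{-i(1-2q)}<\infty.$$

If $q\ge1/2$, then $\mathbb EU(1)^q\ge c\,\mathbb E\mathcal L_1^{-2q}=\infty$ by (23).

Finally, suppose $\kappa\lambda\le q<1/2$. On $\{\sigma_1\le1\}$ we have $a\le\kappa$ on $[\sigma_1,1]$, so $U(1)\ge e^{-2\kappa\lambda}U(\sigma_1)$ by (23). Both $U(\sigma_1)$ and $1\{\sigma_1\le1\}$ are decreasing functions of the jumps. Hence
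$$\mathbb EU(1)^q\ge c\,\mathbb EU(\sigma_1)^q\;\mathbb P(\sigma_1\le1)=\infty.\qquad∎$$

### Proof of Theorem 5

Here Assumption 1 holds with $L=\mu=1$, and $e_j=(1-\alpha_j)e_{j-1}+\alpha_j\varepsilon_j$ with iid standard normal $\varepsilon_j$. Fix a value of $\theta_\star$ at which $\sqrt n\,e_n=O_P(1)$.

*Step 1: $n\alpha_n=O_P(1)$.* Fix $\omega>0$ and $n\ge\omega$. Put $r^2=\omega/n$ and $\varphi(u)=\exp(-u^2/(2r^2))$. On $\{\alpha_j\ge r^2\}$, define
$$\beta=\alpha_j^2/r^2,\qquad\beta_j=\min(\beta,1),\qquad x=e_{j-1}^2/(2r^2),\qquad\varrho=(1-\alpha_j)^2/(1+\beta).$$
Then $\alpha_j\le\beta$, so $1-\varrho\le3\beta_j$. A Gaussian integral gives
$$\Delta_j:=\varphi(e_{j-1})-\mathbb E(\varphi(e_j)\mid\mathcal F_{j-1})=e^{-x}-\frac{e^{-\varrho x}}{\sqrt{1+\beta}}\ge\beta_j\Big(\frac{e^{-x}}4-3xe^{-\varrho x}\Big).$$
If $|e_{j-1}|\le r/5$, then $x\le1/50$ and $\Delta_j\ge\beta_j/6$. In all cases $\Delta_j\ge-9\beta_j$: use $\Delta_j\ge-1$ if $\beta\ge1$, and $\varrho\ge1/8$ otherwise. Thus
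$$\Delta_j/\beta_j\ge\tfrac16-10\cdot1\{|e_{j-1}|>r/5\}\qquad\text{on }\{\alpha_j\ge r^2\}.$$

The weights $1\{\alpha_j\ge r^2\}/\beta_j$ are predictable and bounded by $n/\omega$. They are nondecreasing until they vanish permanently. Since $0\le\varphi\le1$, summation by parts bounds the weighted sum of $\varphi(e_{j-1})-\varphi(e_j)$ over $n<j\le2n$ by $n/\omega$. Taking expectations gives
$$\mathbb P(\alpha_{2n}\ge\omega/n)\le\frac6\omega+60\sup_{j\ge n}\mathbb P\big(\sqrt j\,|e_j|>\sqrt\omega/5\big).$$
The right side tends to zero as $\omega\to\infty$, uniformly in $n$. Monotonicity of the rates completes the step.

*Step 2: the number of alarms.* For $j\ge l$, we have $\mathbb E(e_j^2\mid\mathcal F_l)\le e_l^2+j\alpha_l^2$. Put $l_i=\lceil n^{i/5}\rceil$. For $i=0,\dots,4$,
$$\mathbb E\Big(\sum_{j=l_i}^{l_{i+1}}(\alpha_j+e_j^2)\ \Big|\ \mathcal F_{l_i}\Big)\le l_{i+1}(\alpha_{l_i}+e_{l_i}^2)+l_{i+1}^2\alpha_{l_i}^2=O_P(n^{2/5}).$$
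The conditional Markov inequality gives $Q_n=O_P(n^{2/5})$. By Lemma 3, $K_n/\sqrt n$ and $\sqrt n/K_n$ are $O_P(1)$.

*Step 3: part 1.* For a sufficiently large $C$, the events $\{K_n\le C\sqrt n\}$ and $\{\gamma_{K_n}\le C/n\}$ intersect for every $n$. Hence $\gamma_{\lceil C\sqrt n\rceil}\le C/n$ for every $n$, which implies $\limsup k^2\gamma_k<\infty$.

*Step 4: part 2.* Suppose $c_i=k_i^2\gamma_{k_i}\to0$, and put $n_i=\lceil k_i^2/\sqrt{c_i}\rceil$. This sequence does not depend on $\theta_\star$. Since $k_i/\sqrt{n_i}\to0$, Step 2 gives $\mathbb P(K_{n_i}\ge k_i)\to1$. Thus $n_i\alpha_{n_i}\to0$ in probability.

Fix an integer $\omega$. The difference $e_{\omega n}-e_n=\sum_{n<j\le\omega n}\alpha_j(\varepsilon_j-e_{j-1})$ has conditional $L^2$ norm, given $\mathcal F_n$, at most
$$\alpha_n\sqrt{\omega n}+\omega n\alpha_n(e_n^2+\omega n\alpha_n^2)^{1/2}.$$
Along $n=n_i$ this is $o_P(n^{-1/2})$. So for every $\delta>0$,
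$$\limsup_i\mathbb P(\sqrt{n_i}\,|e_{n_i}|>2\delta)\le\sup_n\mathbb P(\sqrt n\,|e_n|>\delta\sqrt\omega).$$
Letting $\omega\to\infty$ shows that $\sqrt{n_i}\,e_{n_i}\to0$ in probability.

It remains to apply Le Cam's principle that superefficiency is confined to a null set, which has a short proof here. Give $\theta_\star$ a standard normal prior. After $n$ observations the posterior is normal with variance $1/(n+1)$. Every estimator therefore satisfies $\mathbb P(\sqrt n\,|\theta_n-\theta_\star|\le\delta)\le2\delta$ under the joint law. By Fatou's lemma, the set of $\theta_\star$ at which $\sqrt{n_i}\,e_{n_i}\to0$ in probability has prior measure at most $2\delta$. Since $\delta$ is arbitrary, this set is null. ∎
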